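\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb R}
\newcommand{\del}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{center}
{\large\sc Radial density of convex subdifferentials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We characterize the domains on which every lower semicontinuous convex
function on a separable Banach space is subdifferentiable along some segment.
We also show that subdifferentials are dense along densely many rays when the
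affine hull of the domain is closed, and that otherwise an arbitrarily small
Attouch-Wets perturbation makes the points of subdifferentiability linearly
independent.

\section{Introduction}

Tyrrell Rockafellar \cite[p.~74]{Roc69} starts his study of the domain $D(T)$
and range $R(T)$ of a monotone operator from the following fact:
{\small
\begin{quote}
Minty [\ldots] has shown that, when $X$ is finite-dimensional and $T$ is a
maximal monotone operator, the sets $D(T)$ and $R(T)$ are almost convex, in
the sense that each contains the relative interior of its convex hull.
\end{quote}}

Sarah Moffat, Walaa Moursi and Xianfu Wang \cite[Section~1]{MMW}, working in
$\R^n$, explain:
{\small
\begin{quote}
One reason to study nearly convex sets is that for a proper lower
semicontinuous convex function its subdifferential domain is always nearly
convex [\ldots].
\end{quote}}

For such a function $f$ on a Banach space, $\dom\del f$ is still dense in
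$\dom f$ \cite{BR65}. Marc Lassonde \cite[Theorem~5]{Las16} showed that it is
even \textit{directionally} dense: if $\xb$ and $\xb+u$ lie in $\dom f$, then
$\dom\del f$ contains a sequence $\xb+t_nu_n$ with $t_n\searrow0$ and
$u_n\to u$. He observed \cite[Remark~5.1(d)]{Las16} that one cannot always take
$u_n=u$. His example is a boundary ray of a half-plane, and the difficulty
disappears when the ray is tilted inwards. Is a failure of \textit{radial}
density always exceptional in this way? Must $\dom\del f$ contain a segment,
or at least three collinear points?

We answer these questions in separable Banach spaces. Without loss of
generality, let the affine hull of $C=\dom f$ be dense in $X\ne\{0\}$. If this
hull is closed, radial density holds at every point for a dense set of
feasible directions (Theorem~\ref{radial}). If it is not closed, $f$ is an
Attouch-Wets limit of functions whose points of subdifferentiability form a
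dense and \textit{linearly independent} subset of $X$ (Theorem~\ref{aw}). For
these functions, radial density fails at every point and in every non-zero
direction. When $C$ is infinite dimensional and $\sigma$-compact, linear
independence is generic among the functions with domain exactly $C$
(Theorem~\ref{compact}).

Segments obey a different condition. Every function with domain $C$ is
subdifferentiable along some segment if and only if $C$ contains a bounded
closed convex set whose weak$^*$ closure in $X^{**}$ has a norm interior
point. When this fails, the generic function with domain $C$ has no such
segment (Theorems~\ref{segment} and~\ref{nosegment}).

Earlier work on the shape of these sets in infinite dimensions concerns
approximate convexity \cite{Roc69}, and connectedness or contractibility
\cite{DV09,DeB13}. The closest negative result we know is due to Mart\'in
\cite{Mar25}, following Rmoutil \cite{Rmo17}. He constructed a non-reflexive
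space in which no functional strictly between two independent norm-attaining
functionals attains its norm. This is a statement about the range of the
subdifferential of one particular norm. A particular function with
$\dom\del f$ infinite and linearly independent can also be extracted from
Bowen's theory of equilibrium states, as we explain in the Appendix. Our
proofs use neither construction. They give the exact conditions under which
these phenomena occur and show that they are then generic, in Hilbert space as
well.

\section{Convex functions and their domains}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $d_S$
is the distance to a set $S$. A \textit{segment} has distinct endpoints. We
write $\Gamma(X)$ for the set of proper lower semicontinuous (lsc) convex
functions on $X$, and $\del f$ for the subdifferential of convex analysis. An
\textit{affine minorant} of $f$ is understood to be continuous and is extended
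canonically to $X^{**}$. Its \textit{slope} is the norm of its linear part.
The biconjugate $f^{**}$ is the supremum on $X^{**}$ of the affine minorants,
and $\epi f^{**}$ is the weak$^*$ closure of $\epi f$.

The letter $C$ always denotes the domain of some function in $\Gamma(X)$. The
set $\Gamma_C:=\{f\in\Gamma(X):\dom f=C\}$ carries the topology of uniform
convergence on bounded subsets of $C$, given by the complete metric
$\sum_n2^{-n}\min\{1,\sup_{C\cap nB_X}|f-g|\}$. A property is \textit{generic}
if it holds outside a countable union of nowhere dense sets.

Let $V_C$ be the linear span of $C-C$, and let $V_f:=V_{\dom f}$. By a
translation and the Hahn-Banach theorem, questions about the affine structure
of $\dom\del f$ reduce to the case where $0\in\dom f$ and $V_f$ is dense in
$X$. For $f\in\Gamma(X)$, put
\begin{align*}
K_R(f)&:=\{x\in RB_X: f(x)\le R\},\\
D_n(f)&:=\{x\in nB_X: |f(x)|\le n,\ f(x)\le f(z)+n\|z-x\|\ \ \forall z\in X\}.
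\end{align*}
The sets $D_n(f)$ increase with $n$ and cover $\dom\del f$. The set $K_R(f)$
is bounded, closed and convex, and $K_R(f)-K_R(f)$ spans $V_f$ as soon as
$R>\max\{\|a\|,f(a)\}$ for some $a$. When $X$ is separable, we fix a countable
weak$^*$ dense subset $\mathcal P$ of $B_{X^*}$.

The following facts are standard.

\begin{lemma}[Bounded closed convex sets]\label{baire}
Let $K\subset X$ be non-empty, bounded, closed and convex.

{\rm(a)} The following are equivalent:

{\rm(i)} $K-K$ spans $X$;

{\rm(ii)} for some $r>0$, $\sup_Kx^*-\inf_Kx^*\ge r\|x^*\|$ for all
$x^*\in X^*$;

{\rm(iii)} for some $r>0$, $rB_X\subset K-K+(r/2)B_X$;

{\rm(iv)} $K-K$ is a neighbourhood of $0$.

{\rm(b)} If countably many closed sets cover $K$, one of them contains
$(1-t)a+tK$ for some $a\in K$ and $t\in{]0,1]}$.
\end{lemma}

\begin{proof}
(a) Under (i), the closure of $K-K$ is a neighbourhood of $0$ by Baire's
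theorem, which gives (ii). Under (ii), this closure contains $rB_X$ by
separation, which gives (iii). Iterating (iii), we write any $x\in rB_X$ as
$\sum_{i\ge0}2^{-i}(k_i-k_i')$ with $k_i,k'_i\in K$. So $x\in2(K-K)$ and (iv)
holds. Clearly (iv) implies (i).

(b) By Baire's theorem, one of the sets contains a neighbourhood in $K$ of
some $a\in K$. Take $t$ small.
\end{proof}

We shall use the theorem of Attouch and Brezis \cite{AB86} in this form:
\smallbreak
\textit{Sum Rule.} If $f,g\in\Gamma(X)$ and
$\bigcup_{\lambda>0}\lambda(\dom f-\dom g)=X$, then $(f+g)^*$ is the exact
infimal convolution of $f^*$ and $g^*$. Consequently,
$\del(f+g)=\del f+\del g$ on $X$ and $(f+g)^{**}=f^{**}+g^{**}$ on $X^{**}$.

\begin{lemma}[Simultaneous approximation]\label{simult}
Assume $V_C=X$. Let $f_1,\dots,f_m\in\Gamma(X)$ be finite on $C$, and let all
the $f_i^{**}$ be finite at $z^{**}$. Then, some net $(z_\nu)$ in $X$
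converges weak$^*$ to $z^{**}$ with $\|z_\nu\|\to\|z^{**}\|$ and
$f_i(z_\nu)\to f_i^{**}(z^{**})$ for every $i$.
\end{lemma}

\begin{proof}
Put $f_0:=\|\cdot\|$ and $h:=\sum_{i=0}^mf_i$. Take a net converging weak$^*$
to $z^{**}$ with $h(z_\nu)\to h^{**}(z^{**})$. This limit equals
$\sum_if_i^{**}(z^{**})$ by the Sum Rule. Since
$\liminf_\nu f_i(z_\nu)\ge f_i^{**}(z^{**})$ for each $i$, each term converges
as required.
\end{proof}

\section{Radial density}

\begin{theorem}[Radial density of subdifferentials]\label{radial}
Let $X$ be a Banach space and $f\in\Gamma(X)$ with $V_f$ closed. Let
$A\subset\dom f$ and $T\subset{]0,1]}$ be countable, and let $y\in\dom f$.
Then, there is a sequence $y_k\to y$ with $f(y_k)\to f(y)$ such that
$$(1-t)a+ty_k\in\dom\del f\quad\text{for all } a\in A,\ t\in T
\text{ and all } k.$$
\end{theorem}

\begin{proof}
We may assume $V_f=X$ and, subtracting an affine minorant, $f\ge0$. Enumerate
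$A\times T$ as $(a_i,t_i)$, $i\ge1$, and set
$$f_i(x):=\frac{f((1-t_i)a_i+t_ix)}{2^i(1+f(a_i))},\qquad F:=f+\sum_if_i.$$
Then $F$ is lsc convex and $f\le F\le2f+1$. By the Br{\o}ndsted-Rockafellar
density theorem (the case $u=0$ of \cite[Theorem~5]{Las16}), there are
$y_k\in\dom\del F$ with $y_k\to y$ and $F(y_k)\to F(y)$. As $f$ and
$\sum_if_i$ are both lsc, $f(y_k)\to f(y)$.

For each $i$, the functions $f_i$ and $f+\sum_{j\ne i}f_j$ belong to
$\Gamma(X)$ and are finite on $\dom f$. Since $V_f=X$, the Sum Rule applies to
them and gives $\del f_i(y_k)\ne\emptyset$. This means that
$\del f((1-t_i)a_i+t_iy_k)\neq\emptyset$.
\end{proof}

\begin{remark}
Take $A=\{\xb\}$, $T=\mathbb Q\cap{]0,1]}$ and $u=y_k-\xb$. Then $\dom\del f$
contains a dense subset of $[\xb,\xb+u]$. Moreover, for $0<t<s\le1$ and
$x^*_t\in\del f(\xb+tu)$,
$$\frac{f(\xb+tu)-f(\xb)}{t}\le\la x^*_t,u\ra\le
\frac{f(\xb+su)-f(\xb+tu)}{s-t}.$$
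Hence, as $t\searrow0$ in $T$, $\la x_t^*,u\ra$ tends to the radial
subderivative $f^r(\xb;u):=\lim_{t\searrow0}(f(\xb+tu)-f(\xb))/t$. In these
directions, the subderivative is recovered from subgradients on the ray alone,
whereas the duality formula of \cite{Las16} uses a drop around the ray.
\end{remark}

\section{Segments of subdifferentiability}

We call $C$ \textit{bidually solid} if it contains a bounded closed convex set
whose weak$^*$ closure in $X^{**}$ has non-empty norm interior.

\smallbreak\noindent\textit{Examples.}
1. In a reflexive space, $C$ is bidually solid if and only if it has an
interior point. So the positive cone of $\ell^2$ is not bidually solid,
although its affine hull is the whole space.
\smallbreak
2. The positive cone of $c_0$ has empty interior but is bidually solid: its
intersection with the unit ball is weak$^*$ dense in
$[0,1]^{\mathbb N}\subset\ell^\infty$.

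\begin{theorem}[Existence of segments]\label{segment}
Let $X\ne\{0\}$ be a Banach space, $C$ be bidually solid and $f\in\Gamma_C$.
Then, $\dom\del f$ contains a segment.
\end{theorem}

\begin{proof}
\textit{First step.}
Let $K\subset C$ be as in the definition. It satisfies (ii) of
Lemma~\ref{baire}(a), so $V_C=X$. By Lemma~\ref{baire}(b), $f$ is bounded
above on a homothetic copy of $K$. Hence $f^{**}\le c<\infty$ on a ball of
$X^{**}$, with centre $z^{**}$ and radius $r$, say.

For large $\lambda$, let $f_\lambda$ be the supremum on $X^{**}$ of the affine
minorants $\ell$ of $f$ such that $\ell(z^{**})\ge-\lambda$. Their slopes are
at most $(c+\lambda)/r$. So $f_\lambda$ is convex, Lipschitz and weak$^*$ lsc,
and $f_\lambda\nearrow f^{**}$ as $\lambda\to\infty$. For $x\in C$,
$s\in{]0,1[}$ and $y^{**}:=(1-s)x+sz^{**}$, we have
\begin{equation}\label{push}
f(x)\le f_\lambda(x)+s^2\ \Longrightarrow\ f^{**}(y^{**})=f_{\lambda+s}(y^{**}).
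\end{equation}
Indeed, an affine minorant $\ell$ with $\ell(z^{**})<-\lambda-s$ satisfies
$$\ell(y^{**})\le(1-s)f(x)-s\lambda-s^2\le(1-s)f_\lambda(x)-s\lambda
\le f_\lambda(y^{**}).$$

\textit{Second step.}
Let $I$ be a segment on which $f\le f_\lambda+s^2$, and let $\eps>0$. We show
that there is $z\in X$ with $\|z\|\le\|z^{**}\|+1$ and
\begin{equation}\label{next}
f\le f_{\lambda+s}+\eps\quad\text{on }(1-s)I+sz.
\end{equation}
Let $L>0$ be a Lipschitz constant of $f_{\lambda+s}$, and subdivide $I$ by
points $x_0,\dots,x_m$ into pieces of length at most $\eps/(2L)$. Apply
Lemma~\ref{simult} to the functions $z\mapsto f((1-s)x_i+sz)$. By \eqref{push}
and the weak$^*$ lower semicontinuity of $f_{\lambda+s}$, we get $z$ with the
required bound such that $f\le f_{\lambda+s}+\eps/2$ at all the points
$(1-s)x_i+sz$. Between two consecutive such points, $f$ is at most the larger
of its two end values. This gives \eqref{next}.

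\medbreak
\textit{Third step.}
Let $s_j:=2^{-j}$ and let $I_1\subset C$ be a segment. Since $f$ is continuous
on $I_1$, Dini's theorem gives $\lambda$ with $f\le f_\lambda+s_1^2$ on $I_1$.
Repeating the second step, we obtain a bounded sequence $(z_j)$ and segments
$I_{j+1}=(1-s_j)I_j+s_jz_j$ with $f\le f_{\lambda+1}+s_j^2$ on $I_j$. Their
endpoints converge, and the two limits are distinct because
$\prod_j(1-s_j)>0$. On the limit segment, $f=f_{\lambda+1}$ by lower
semicontinuity. At each of its points, the Lipschitz convex minorant
$f_{\lambda+1}|_X$ has a subgradient, which is then a subgradient of $f$.
\end{proof}

The converse holds in a strong form.

\begin{theorem}[Generic absence of segments]\label{nosegment}
Let $X$ be a separable Banach space. Assume that $V_C$ is dense in $X$ and
that $C$ is not bidually solid. Then, for generic $f\in\Gamma_C$, the set
$\dom\del f$ contains no segment.
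\end{theorem}

The proof adds a rapid oscillation to $f$, in one of two ways. If $V_C=X$, the
oscillation selects in turn each of finitely many steep affine minorants. If
$V_C\neq X$, it confines the points of bounded slope to a corrugated
hypersurface that no segment can follow.

\begin{proof}
\textit{First step.}
We may assume $0\in C$. For $p\in\mathcal P\setminus\{0\}$ and $n\ge1$, let
$\mathcal A(p,n)$ be the set of $\varphi\in\Gamma_C$ such that $D_n(\varphi)$
contains a segment on which $p$ varies by at least $1/n$. If
$\dom\del\varphi$ contains a segment $I$, then $\varphi$ is continuous on $I$,
so the sets $I\cap D_n(\varphi)$ are closed. They cover $I$, so one of them
contains a segment. Thus $\varphi$ lies in some $\mathcal A(p,n)$, and it
suffices to prove that each $\mathcal A(p,n)$ is nowhere dense.

Fix $p$, $n$, $f\in\Gamma_C$, $\eps\in{]0,1[}$ and $R\ge\max\{n+4,f(0)+2\}$.
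Put $C_R:=C\cap RB_X$ and $K:=K_R(f)$. We shall find $g\in\Gamma_C$ with
$|g-f|\le2\eps$ on $C_R$, and $\gamma>0$, such that no $\varphi$ satisfies
\begin{equation}\label{bad}
\varphi\in\mathcal A(p,n)\quad\text{and}\quad|\varphi-g|\le\gamma\ \text{ on }C_R.
\end{equation}
Fix an affine minorant $\ell_0$ of $f$, and $A\ge R$ with $\ell_0\ge1-A$ on
$RB_X$.

\medbreak
\textit{Second step.}
Assume $V_C=X$. By Lemma~\ref{baire}, $rB_X\subset K-K$ for some $r>0$. Choose
$\theta\in{]0,1[}$, and then $M$ larger than the slope of $\ell_0$, so that
$$\theta(2A+3)\le\eps,\qquad\theta(R^2+1)\le\eps,\qquad
\theta rM\ge R+A+2nR+3.$$

The function $f^{**}$ is not bounded above on any ball, since by
Lemma~\ref{simult} such a ball would lie in the weak$^*$ closure of some
$K_{R'}(f)$. So, given $x^{**}$ in the weak$^*$ closure of $K$, there are a
point $z^{**}$ with $\|z^{**}-x^{**}\|\le1/M$ and an affine minorant $\ell$ of
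$f$ with $\ell(z^{**})\ge R+1$. All affine minorants are at most $R$ at
$x^{**}$. Hence $\ell$ has slope at least $M$, and
$\ell_0(z^{**})\le R+1\le\ell(z^{**})$. Some convex combination $\ell'$ of
$\ell$ and $\ell_0$ has slope exactly $M$, and
$$\ell'(x^{**})\ge\ell'(z^{**})-1\ge\ell_0(z^{**})-1\ge\ell_0(x^{**})-2>-A-2.$$
By weak$^*$ compactness, there are affine minorants $\ell_1,\dots,\ell_m$ of
slope $M$, with $m\ge2$, such that $\max_i\ell_i>-A-2$ on $K$. Since
$\ell_i\le R$ on $K$ and $rB_X\subset K-K$, there are $c_i\in K$ with
$\ell_i(c_i)\le R+1-rM$.

Put $\omega:=2\pi mn$ and
\begin{gather*}
g_i:=(1-\theta)f+\theta\bigl(\ell_i+p^2+\omega^{-2}\cos(\omega p-2\pi i/m)\bigr),\\
g:=\max\{f-\eps,g_1,\dots,g_m\}.
\end{gather*}
These functions belong to $\Gamma_C$, because
$t\mapsto t^2+\omega^{-2}\cos(\omega t-2\pi i/m)$ is convex. By the choice of
$\theta$, we have $|g-f|\le\eps$ on $C_R$ and $g=\max_ig_i$ on $K$. Let
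$\kappa:=\theta\omega^{-2}(1-\cos(2\pi/m))>0$. The differences $g_i-g_j$ are
Lipschitz on $K$. Choose $s\in{]0,1[}$ so that they vary by at most $\kappa$
between points of $K$ at distance at most $2Rs$, and let $\gamma:=s/3$.

Suppose \eqref{bad} holds, and let $I\subset D_n(\varphi)$ be the
corresponding segment. On $I$ we have $f\le n+2$, so $I\subset K$. The $m$
convex sets $I\cap\{\ell_i=\max_j\ell_j\}$ cover $I$. On one of them, say the
$i$th, $p$ varies by at least $1/(mn)=2\pi/\omega$. It therefore contains a
point $x$ with $\cos(\omega p(x)-2\pi i/m)=1$. Then $g_i(x)\ge g_j(x)+\kappa$
for all $j\ne i$, so $g=g_i$ both at $x$ and at $x':=x+s(c_i-x)\in K$. Now
$$g_i(c_i)+n\|c_i-x\|\le R+2-\theta rM+2nR\le-A-1\le g_i(x)-1.$$
By convexity, $g(x')+n\|x'-x\|\le g(x)-s$. As $2\gamma<s$, this contradicts
$x\in D_n(\varphi)$.

\medbreak
\textit{Third step.}
Assume now $V_C\ne X$. We construct $g$ in this case. Put
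$$M:=A+2nR+1,\qquad\sigma:=\frac{\eps}{2(R+M)},\qquad\xi:=\sigma/8,\qquad
\eta:=\xi/8.$$
Choose an integer $J\ge1$ with $\kappa:=3(A+1)/J^2\le\xi\eta\sigma/4$, and put
$\omega:=(2J+1)\pi n$. Choose $\theta\in{]0,1[}$ with
$\theta\kappa(1+\omega^2R^2)\le\xi$, and put $\gamma:=\theta\kappa/8\le\xi$.

The gauge of $K-K$ is a norm on $V_C$. It is not dominated by a multiple of
$\|\cdot\|$, for otherwise the density of $V_C$ would give (iii) of
Lemma~\ref{baire}(a), and so $V_C=X$. Take $e_j\in V_C$ of gauge $2/3$ with
$\|e_j\|\to0$, and $e_0\in V_C$ with $p(e_0)=1$. For large $j$, the vector
$e:=e_j-p(e_j)e_0$ satisfies
\begin{equation}\label{vector}
p(e)=0,\qquad e\in K-K,\qquad2e\notin K-K,\qquad2n\|e\|\le\theta\eta.
\end{equation}
Let $c\in K$ be such that $c\pm e/2\in K$. The closed convex set
$$\bigcup_{0\le s\le2\sigma}\bigl((1-s)\epi f+s(c,-M)\bigr)$$
is the epigraph of a function $F$. By convexity of $f$, we have
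$f-\eps\le F\le f$. So $F\in\Gamma_C$ and $F\ge-A$ on $RB_X$.

We need two properties of $F$. The first is that, if $y\in C_R$ satisfies
\begin{equation}\label{almost}
F(y)<F(z)+n\|z-y\|+\sigma\quad\text{for all }z\in C_R,
\end{equation}
then
\begin{equation}\label{room}
F(y+te)\le F(y)+2|t|/\sigma\quad\text{for }|t|\le\sigma/2.
\end{equation}
To see this, write $(y,F(y))=(1-s)(y_0,\alpha)+s(c,-M)$ with
$(y_0,\alpha)\in\epi f$ and $0\le s\le2\sigma$. If $s\le\sigma$, then
$(1-\sigma)(y,F(y))+\sigma(c,-M)\in\epi F$, so $z:=y+\sigma(c-y)$ satisfies
$$F(z)+n\|z-y\|\le F(y)-\sigma(F(y)+M-2nR)\le F(y)-\sigma,$$
contrary to \eqref{almost}. Hence $s>\sigma$. Then
$y\pm\sigma e/2\in(1-s)y_0+sK$, and
$$F(y\pm\sigma e/2)\le(1-s)\alpha+sR=F(y)+s(M+R)\le F(y)+1.$$
Now \eqref{room} follows by convexity.

The second property is
\begin{equation}\label{fibre}
\|x\|\le R-1,\ \ f(x)\le R-2\ \Longrightarrow\ F(x\pm2e)>F(x)+1.
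\end{equation}
Indeed, $x\in K$, so by \eqref{vector} the points $x\pm2e$ lie in
$RB_X\setminus K$, where $F>R-1$.

By \eqref{fibre} with $x=0$, the lines $\R(e,\pm\eta)$ contain no non-zero
recession direction of $\epi F$. The sum of a closed convex set and such a
line is closed \cite{Die66}. Hence the convex functions
$$F_\pm(x):=\inf_{t\in\R}\bigl(F(x-te)\pm\eta t\bigr)$$
are lsc. At a point $x$ as in \eqref{fibre}, both infima are attained in
$[-2,2]$. In particular, $F_\pm$ are proper. They have domain $C+\R e$, they
lie below $F$, and $F_\pm(x+te)=F_\pm(x)\pm\eta t$. On $C+\R e$, define
\begin{gather*}
H:=\tfrac12(F_++F_-),\qquad\Delta:=\tfrac12(F_+-F_-),\qquad
\psi:=|\Delta-\kappa\cos(\omega p)|,\\
G:=H+\theta\psi+\theta\kappa\omega^2p^2,
\end{gather*}
and let $G:=+\infty$ elsewhere. Note that $H(x+te)=H(x)$ and
$\Delta(x+te)=\Delta(x)+\eta t$. The function $G$ is the maximum of the two
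lsc convex functions
$$\tfrac{1\pm\theta}2F_++\tfrac{1\mp\theta}2F_-
+\theta\kappa\bigl(\omega^2p^2\mp\cos(\omega p)\bigr).$$
So $G\in\Gamma(X)$, and $G\le F+\xi$ on $C_R$. We set $g:=\max\{F-\xi,G\}$.
Then $g\in\Gamma_C$, and on $C_R$ we have $|g-F|\le\xi$ and $|g-f|\le2\eps$.

\medbreak
\textit{Fourth step.}
Suppose \eqref{bad} holds for this $g$. We first prove that
\begin{equation}\label{corrugated}
\psi(x)\le\kappa/2\quad\text{and}\quad|H(x)|\le A+1\qquad
\text{for all }x\in D_n(\varphi).
\end{equation}
Let $x\in D_n(\varphi)$. Since $|\varphi-F|\le2\xi$ on $C_R$, we have
$F(x)\le n+1$ and $f(x)\le R-2$, and also
\begin{equation}\label{almostx}
F(x)\le F(z)+n\|z-x\|+4\xi\quad\text{for all }z\in C_R.
\end{equation}
Let $t_\pm\in[-2,2]$ attain the infima defining $F_\pm(x)$. Testing each
infimum at the minimizer of the other gives $\eta t_+\le\Delta(x)\le\eta t_-$.
Thus $y:=x-(\Delta(x)/\eta)e$ lies between $x-t_+e$ and $x-t_-e$, and
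$\Delta(y)=0$. As $F(x-t_\pm e)=H(x)\pm\Delta(x)\mp\eta t_\pm\le H(x)+4\eta$,
convexity gives
$$-A\le F(y)\le H(x)+\xi/2\le F(x)+\xi/2.$$
This proves the bound on $H(x)$. Together with \eqref{almostx} and
$n\|y-x\|\le\xi$, it also shows that $y$ satisfies \eqref{almost}.

Put $t:=(\kappa/\eta)\cos(\omega p(x))$ and $x':=y+te$. Then $\psi(x')=0$ and
$|t|\le\xi\sigma/4$. By \eqref{room},
$$F(x')\le H(x)+\xi=H(x')+\xi\le G(x')+\xi.$$
Therefore $x'\in C_R$ and
$g(x')=G(x')=G(x)-\theta\psi(x)\le g(x)-\theta\psi(x)$. On the other hand,
$n\|x'-x\|=n\|e\|\psi(x)/\eta\le\theta\psi(x)/2$. Hence
$$\varphi(x)\le\varphi(x')+n\|x'-x\|\le\varphi(x)+2\gamma-\theta\psi(x)/2,$$
which completes the proof of \eqref{corrugated}.

Finally, $D_n(\varphi)$ contains a segment on which $\omega p$ varies by at
least $(2J+1)\pi$. Take equally spaced points $x_0,\dots,x_{2J}$ on it at
which $\omega p$ runs through consecutive multiples of $\pi$. By
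\eqref{corrugated}, the numbers $\Delta(x_i)$ alternate in sign and have
modulus at least $\kappa/2$. So their second differences have modulus at least
$2\kappa$. Since $H+\Delta$ and $H-\Delta$ are both convex, the second
differences of $H(x_i)$ are at least $2\kappa$. It follows that
$$H(x_0)-2H(x_J)+H(x_{2J})\ge2\kappa J^2=6(A+1),$$
contrary to \eqref{corrugated}.
\end{proof}

\begin{remark}
(a) In a separable reflexive space, let $C$ have more than one point. Then
every $f\in\Gamma_C$ is subdifferentiable along some segment if and only if
$C$ has an interior point relative to its closed affine hull. The positive
cone of $c_0$ shows that this statement needs reflexivity.
\smallbreak
(b) The countable set $T$ in Theorem~\ref{radial} cannot be replaced by an
interval. For a generic function whose domain is the positive cone of
$\ell^2$, the set $\dom\del f$ is dense in many segments but contains none.
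\end{remark}

\section{Linearly independent subdifferential domains}

For $p\in X^*$ and integers $k,n\ge1$, let $\mathcal B(p,k,n)$ be the set of
$\varphi\in\Gamma(X)$ such that $D_n(\varphi)$ contains linearly dependent
points $x_1,\dots,x_k$ with
\begin{equation}\label{apart}
|p(x_i)-p(x_l)|\ge1/n\quad\text{for }i\ne l.
\end{equation}
If $X$ is separable, every finite subset of $X$ is mapped injectively by some
$p\in\mathcal P$. So $\dom\del\varphi$ is linearly independent whenever
$\varphi$ avoids the countably many sets $\mathcal B(p,k,n)$ with
$p\in\mathcal P$.

To leave these sets, we bend a flat domain along a moment curve by means of an
exact penalty.

\begin{lemma}[Bending]\label{bend}
Let $h\in\Gamma(X)$ have a bounded domain $K$, and let $w_1,\dots,w_k$ be
linearly independent modulo the closed linear span of $K$. Let $p\in X^*$,
$n\ge1$ and $M:=(n+1)\max_j\|w_j\|$. Then, for every $\eta>0$, there are
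$g\in\Gamma(X)$, $S\subset\dom g$ and $\gamma>0$ such that:

{\rm(i)} $\dom g$ consists of the points $x=y+\sum_j\tau_jw_j$ with $y\in K$
and $0\le\tau_j\le\eta$, and at such a point $h(y)\le g(x)\le h(y)+2kM\eta$;

{\rm(ii)} for each $x\in\dom g$, some $x'\in S$ satisfies
$g(x')+(n+1)\|x'-x\|\le g(x)$;

{\rm(iii)} any points $x_1,\dots,x_k\in X$ satisfying \eqref{apart} and
$d_S(x_i)\le\gamma$ are linearly independent.
\end{lemma}

\begin{proof}
Take $q_1,\dots,q_k\in X^*$ vanishing on $K$ and biorthogonal to the $w_j$.
Choose $\delta>0$ so that the convex functions
$\beta_j(y):=\delta\exp(jp(y))$, $1\le j\le k$, are at most $\eta$ on $K$. For
$x$ as in (i), put
$$g(x):=h(y)+M\sum_j\bigl(\beta_j(y)+|\tau_j-\beta_j(y)|\bigr),$$
and put $g:=+\infty$ elsewhere. The $j$th summand equals
$\max\{\tau_j,2\beta_j(y)-\tau_j\}$, which is convex with values in
$[0,2\eta]$. Since $\tau_j=q_j(x)$ and $y$ depend linearly and continuously on
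$x$, we get $g\in\Gamma(X)$ and (i).

Let $S:=\{y+\sum_j\beta_j(y)w_j:y\in K\}$. For $x$ as above and
$x':=y+\sum_j\beta_j(y)w_j$, we have
$g(x)-g(x')=M\sum_j|\tau_j-\beta_j(y)|\ge(n+1)\|x-x'\|$. This is (ii).

The map $(p,q_1,\dots,q_k)$ sends $S$ into the compact curve
$$\Bigl\{\Bigl(s+\delta\sum_j\exp(js)p(w_j),\ \delta\exp(s),\dots,
\delta\exp(ks)\Bigr):s\in\overline{p(K)}\Bigr\}.$$
If (iii) failed for every $\gamma>0$, passing to a limit would give $k$ points
of this curve, with parameters $s_1,\dots,s_k$, having distinct first
coordinates and satisfying $\det(\exp(js_i))_{i,j}=0$. But the $s_i$ would be
distinct, so this Vandermonde determinant is not zero.
\end{proof}

We first keep the domain fixed.

\begin{theorem}[Generic independence on a prescribed domain]\label{compact}
Let $X$ be a separable Banach space, and let $C$ be $\sigma$-compact with
$V_C$ infinite dimensional. Then, for generic $f\in\Gamma_C$, the set
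$\dom\del f$ is linearly independent.
\end{theorem}

\begin{proof}
We show that $\mathcal B(p,k,n)\cap\Gamma_C$ is nowhere dense. Fix
$f\in\Gamma_C$, $\rho,\eps>0$ and $a_0\in C$, and put $N:=n+1$. Take
$R\ge\rho$ with $f(a_0)+N\|x-a_0\|\le R$ on $\rho B_X$. By
Lemma~\ref{baire}(b), $K_R(f)$ is compact, so the graph of $f$ over it is
totally bounded. Hence there is a finite set $E\subset C$ containing $a_0$
such that
\begin{equation}\label{net}
\min_{a\in E}\bigl(f(a)+N\|x-a\|\bigr)\le f(x)+\eps\quad
\text{for all }x\in\rho B_X.
\end{equation}
Choose $b_1,\dots,b_k\in C$ linearly independent modulo the span of $E$, and
let $w_j:=b_j-a_0$. For $s\in{]0,1[}$, define $h$ with domain
$(1-s)\conv E+sa_0$ by
$$h((1-s)y+sa_0):=(1-s)f(y)+sf(a_0),\qquad y\in\conv E.$$
Let $g$, $S$, $\gamma$ be given by Lemma~\ref{bend} with $\eta=s/k$.

A point of $\dom g$ is a convex combination
$(1-s)y+(s-\sum_j\tau_j)a_0+\sum_j\tau_jb_j$. So (i) gives
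$f\le g+s\max_j|f(b_j)-f(a_0)|$. It also gives $g((1-s)a+sa_0)\to f(a)$ as
$s\searrow0$, for each $a\in E$. In view of \eqref{net}, we can fix $s$ so
small that $g\ge f-\eps$ and the Lipschitz convex function
$$g_N(x):=\inf_y\bigl(g(y)+N\|x-y\|\bigr)$$
is at most $f+2\eps$ on $\rho B_X$. Then $\tilde g:=\max\{f-\eps,g_N\}$
belongs to $\Gamma_C$, is within $2\eps$ of $f$ on $C\cap\rho B_X$, and
satisfies $g_N\le\tilde g\le g$.

Let $\varphi\in\Gamma_C$ satisfy $|\varphi-\tilde g|\le\gamma/2$ on the
bounded set $S\cup(C\cap nB_X)$, and let $x\in D_n(\varphi)$. For
$y\in\dom g$ and $y'\in S$ as in (ii),
\begin{align*}
g(y)+N\|x-y\|&\ge g(y')+N\|x-y'\|\\
&\ge\varphi(y')+n\|x-y'\|+d_S(x)-\gamma/2\\
&\ge\varphi(x)+d_S(x)-\gamma/2\ \ge\ g_N(x)+d_S(x)-\gamma.
\end{align*}
Taking the infimum over $y$ gives $d_S(x)\le\gamma$. By (iii),
$\varphi\notin\mathcal B(p,k,n)$.
\end{proof}

To treat arbitrary functions, we let the domain move. Put
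$B:=B_X\times[-1,1]$, and call $f,g\in\Gamma(X)$
\textit{$(\rho,\eps)$-close} if
$$\epi f\cap\rho B\subset\epi g+\eps B\quad\text{and}\quad
\epi g\cap\rho B\subset\epi f+\eps B.$$
As $\rho,\eps>0$ vary, the sets of functions $(\rho,\eps)$-close to $f$ form a
base of neighbourhoods of $f$ for the \textit{Attouch-Wets topology}. This
topology on $\Gamma(X)$ is completely metrizable \cite{Bee93,BL91}. Let
$\Gamma_\infty$ be the set of $f\in\Gamma(X)$ such that $V_f$ has infinite
algebraic codimension in $X$.

\begin{theorem}[Dichotomy between radial density and independence]\label{aw}
Let $X$ be an infinite dimensional separable Banach space, and give
$\Gamma(X)$ the Attouch-Wets topology. Then:

{\rm(a)} $\Gamma_\infty$ is closed and contains every $f$ for which $V_f$ is
not closed;

{\rm(b)} for generic $f\in\Gamma_\infty$, the set $\dom\del f$ is linearly
independent and dense in $X$;

{\rm(c)} $\Gamma_\infty$ is exactly the closure of the set of $f$ for which
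$\dom\del f$ has no three collinear points.
\end{theorem}

\begin{proof}
\textit{First step.}
Let $f\notin\Gamma_\infty$, and write $X=V_f\oplus E$ with $E$ finite
dimensional. For large $R$, Lemma~\ref{baire} applied to $L:=K_R(f)+B_E$ gives
$r>0$ with $rB_X\subset L-L$. The projection onto $E$ along $V_f$ thus maps
$rB_X$ into $2B_E$, so its kernel $V_f$ is closed. If $\varphi$ is
$(R,r/4)$-close to $f$, then $K_R(f)\subset K_{R+r}(\varphi)+(r/4)B_X$. So
$K_{R+r}(\varphi)+B_E$ satisfies (iii) of Lemma~\ref{baire}(a), and
$V_\varphi+E=X$. This proves (a).

In particular, $\Gamma_\infty$ is a Baire space. For $f\notin\Gamma_\infty$,
Theorem~\ref{radial} gives infinitely many collinear points in $\dom\del f$.
Hence (c) will follow from (b).

\medbreak
\textit{Second step.}
Let $\mathcal F_k$ be the set of $h\in\Gamma_\infty$ whose domain is bounded,
closed, and contained in a closed linear subspace of codimension $k$. We show
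by induction that $\mathcal F_k$ is dense in $\Gamma_\infty$. For $k=0$,
restrict $f$ to $K_R(f)$ and let $R\to\infty$.

Let $h\in\mathcal F_k$, with $K:=\dom h$ contained in a closed subspace $Y$ of
codimension $k$, and let $\eps>0$. The bounded closed convex set $[0,1]K$ does
not span $Y$. By Lemma~\ref{baire}(a) applied in $Y$, there is $q\in Y^*$ with
$\|q\|=1$ and $|q|\le\eps$ on $K$. Take $w\in Y$ with $q(w)=1$ and
$\|w\|\le2$, and let $Px:=x-q(x)w$. As $q$ is bounded on $K$, the convex sets
$P(K)$ and $\{(Px,t):(x,t)\in\epi h\}$ are closed. As $h$ is bounded below,
the second set is the epigraph of a function in $\Gamma(X)$, with domain
$P(K)\subset\ker q\cap(K+\R w)$. This function belongs to $\mathcal F_{k+1}$,
and its epigraph is within Hausdorff distance $2\eps$ of $\epi h$.

\medbreak
\textit{Third step.}
We show that $\mathcal B(p,k,n)\cap\Gamma_\infty$ is nowhere dense in
$\Gamma_\infty$. Let $h\in\mathcal F_k$, and fix $w_1,\dots,w_k$ as in
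Lemma~\ref{bend}. By (i), the resulting functions $g$ belong to
$\Gamma_\infty$ and converge to $h$ as $\eta\searrow0$. So it suffices to show
that each of them has a neighbourhood disjoint from $\mathcal B(p,k,n)$.

Take $\rho\ge n+1$ with $S\subset\rho B_X$ and $g\ge-\rho$, and take
$\eps\in{]0,1[}$ with $(2n+3)\eps\le\gamma$. Let $\varphi$ be
$(\rho,\eps)$-close to $g$, and let $x\in D_n(\varphi)$. There is $y$ with
$\|y-x\|\le\eps$ and $g(y)\le\varphi(x)+\eps$. Let $y'\in S$ be given by (ii).
Since $(y',g(y'))\in\rho B$, there is $z$ with $\|z-y'\|\le\eps$ and
$\varphi(z)\le g(y')+\eps$. Then
\begin{align*}
\varphi(x)\le\varphi(z)+n\|z-x\|&\le g(y')+n\|y'-y\|+(2n+1)\eps\\
&\le\varphi(x)-\|y'-y\|+(2n+2)\eps.
\end{align*}
Hence $d_S(x)\le(2n+3)\eps\le\gamma$. By (iii),
$\varphi\notin\mathcal B(p,k,n)$.

\medbreak
\textit{Fourth step.}
Let $U\subset X$ be open and non-empty. The set of $f\in\Gamma_\infty$ whose
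domain meets $U$ is open. To see that it is dense, take $h\in\mathcal F_0$,
$a\in\dom h$ and $b\in U$. For $\lambda>0$, define $h_\lambda\in\Gamma_\infty$
by
$$\epi h_\lambda:=\epi h+[0,1]\,(b-a,\lambda).$$
Then $b\in\dom h_\lambda$ and $\epi h\subset\epi h_\lambda$. If a point
$(x,t)+s(b-a,\lambda)$ of this sum lies in $\rho B$, then
$s\le(\rho-\inf h)/\lambda$, and the point is within $s\|b-a\|$ of
$(x,t+s\lambda)\in\epi h$. So $h_\lambda\to h$ as $\lambda\to\infty$.

Letting $U$ run through a countable base, we find that $\dom f$, and hence
$\dom\del f$, is dense in $X$ for generic $f\in\Gamma_\infty$. With the third
step, this proves (b).
\end{proof}

\begin{remark}
(a) Theorem~\ref{compact} applies to $C=H^1_0(0,1)$ in $X=L^2(0,1)$. The
subdifferential of the Dirichlet energy has the linear space $H^2\cap H^1_0$
as its domain. Yet this energy is a limit in $\Gamma_C$ of functions whose
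points of subdifferentiability are linearly independent.
\smallbreak
(b) In a Hilbert space, $(I+\del f)^{-1}$ is the gradient of the convex
function $(f+\frac12\|\cdot\|^2)^*$, and its range is $\dom\del f$. So
$\ell^2$ carries a convex function whose gradient is $1$-Lipschitz and has a
dense, linearly independent range.
\smallbreak
(c) We do not know whether Theorem~\ref{compact} holds for every $C$ with
$V_C$ not closed. For such $C$, Theorem~\ref{nosegment} removes all segments
without changing the domain, while Theorem~\ref{aw} removes all linear
relations but may change it.
\end{remark}

\section{Appendix: an explicit example}

The functions above come from Baire's theorem. Here is an explicit function
with $\dom\del f$ infinite and linearly independent. It is a translation of
classical results of ergodic theory.

Let $\mathcal M$ be the weak$^*$ compact convex set of shift-invariant
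probability measures on $\{0,1\}^{\mathbb Z}$. The entropy
$\mu\mapsto h(\mu)$ is bounded, affine and upper semicontinuous on
$\mathcal M$, and distinct ergodic measures are mutually singular
\cite[Chapters~6 and~8]{Wal82}. Bowen's theorem \cite[Chapter~1]{Bow75} states
that, for every H\"older continuous $\psi$ on $\{0,1\}^{\mathbb Z}$, the
function $\mu\mapsto h(\mu)+\int\psi\,d\mu$ has a unique maximizer in
$\mathcal M$, and that this maximizer is ergodic.

Let $W$ be the set of non-empty finite binary words. For $w\in W$, let $[w]$
be the cylinder of sequences that read $w$ from position $0$. The map
$$J\mu:=\bigl(2^{-|w|}\mu[w]\bigr)_{w\in W}\in\ell^2(W)$$
is linear and injective on finite signed invariant measures, and it is
continuous on $\mathcal M$.

\begin{theorem}[Subdifferential of the negative entropy]
Let $f(J\mu):=-h(\mu)$ for $\mu\in\mathcal M$, and let $f:=+\infty$ elsewhere
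in $\ell^2(W)$. Then, $f$ is lsc convex, it is affine on its compact domain,
and $\dom\del f$ is infinite and linearly independent.
\end{theorem}

\begin{proof}
The first two assertions follow from the properties of $h$ and $J$. The set
$\dom\del f$ is infinite because it is dense in $J(\mathcal M)$. For
$a\in\ell^2(W)$, we have $\la a,J\mu\ra=\int\psi_a\,d\mu$, where
$\psi_a:=\sum_wa_w2^{-|w|}\mathbf 1_{[w]}$. The function $\psi_a$ varies by at
most $2^{1-|w|}\|a\|$ on each cylinder $[w]$, so it is H\"older continuous. If
$a\in\del f(J\mu)$, then $\mu$ maximizes $\nu\mapsto h(\nu)+\int\psi_a\,d\nu$,
so $\mu$ is ergodic. Mutually singular probability measures are linearly
independent, and so are their images under $J$.
\end{proof}

\end{document}
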